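\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Sur}{{\mathcal S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\amin}{\underline{\alpha}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Return of extinct species in a large Lotka-Volterra system with Gaussian interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Species disappear from the equilibrium of a large random Lotka-Volterra system as the interactions get stronger. We ask whether they come back. We fix an $n\times n$ matrix with i.i.d.\ Gaussian entries, divide it by $\alpha\sqrt n$, and follow the globally stable equilibrium as $\alpha$ decreases in the range $\alpha>\sqrt2$. Extinctions are known to begin at $\alpha\sim(2\log n)^{1/2}$. We prove that the sets of surviving species remain nested until a second threshold, $\alpha\sim(2\log n)^{1/4}$, where the number of returns is asymptotically Poisson. For fixed $\alpha$, this number grows linearly in $n$, with an explicit constant. We also prove a product rule: for large and geometrically separated values $\alpha_1>\dots>\alpha_j$, the threshold for some species to be alternately absent and present is $\alpha_1\cdots\alpha_j\sim\sqrt{2\log n}$.
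\end{abstract}

\section{Introduction}

Random matrices have served as models of large ecosystems since May \cite{may}. In the Lotka-Volterra (LV) model, a community usually responds to growing interactions by losing species one at a time, well before it loses stability \cite{psn,mtb}.

At a given interaction strength, the distribution of the abundances was predicted by Bunin \cite{bunin} and Galla \cite{galla}, and established by approximate message passing in \cite{ahmn,ghn}. The onset of extinctions is studied in \cite{bn,jacquod}. Clenet, Massol and Najim \cite[Section 4]{cmn} proposed to change the strength while keeping the same matrix, as a model of habitat loss, and described the resulting fall in diversity.

These works count the survivors. In this article we follow their identities: can a species excluded by weak interactions be restored by strengthening the same interactions? This is a question about the joint law of the equilibria, and about events that concern only a few species out of $n$.

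\subsection*{Model and assumptions.}
We consider the system
\begin{equation}\label{eq:LV}
\frac{dx_k}{dt}=x_k\big(1-x_k+(B\bs x)_k\big),\quad k\in[n],\qquad
B=\frac{A}{\alpha\sqrt n}+\frac\mu n\bs 1\bs 1^T,
\end{equation}
where the entries of $A$ are i.i.d.\ ${\mathcal N}(0,1)$. Throughout, we fix a pair $(\amin,\mu)$ that is admissible in the sense of \cite{cmn}:
$$
\amin>\sqrt2,\qquad \mu<\tfrac12+\tfrac12\sqrt{1-2/\amin^2}.
$$
By \cite[Theorem 2]{cmn}, the matrix $2I-B-B^T$ is positive definite at $\alpha=\amin$ with high probability (w.h.p.), that is, with probability tending to one. It is affine in $1/\alpha$ and positive definite at $1/\alpha=0$, so it is then positive definite for all $\alpha\ge\amin$. By the theorem of Takeuchi and Adachi \cite{ta}, every positive solution of \eqref{eq:LV} then converges to the unique solution $\bs x^*(\alpha)$ of $\bs x=(\bs 1+B\bs x)_+$. We write
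$$
\Sur(\alpha)=\{k\in[n]:\ x_k^*(\alpha)>0\}.
$$

Let $\alpha$ decrease from $+\infty$. Species $k$ \emph{returns} at $a$ if, for some $\varepsilon>0$, it is absent from $\Sur$ on $(a,a+\varepsilon)$ and present on $(a-\varepsilon,a)$. The opposite event is an \emph{extinction}. We denote by $R_n(\alpha)$ the number of returns in $(\alpha,\infty)$, summed over all species. Values assigned to such quantities when positive definiteness fails play no role.

\subsection*{Presentation of the main results.}

\paragraph*{Counting the returns.}
Theorem \ref{th:lln} states that $R_n(\alpha)/n$ converges, for fixed $\alpha\ge\amin$, to an explicit integral $\Lambda(\alpha)>0$.

\paragraph*{A second threshold.}
Bizeul and Najim \cite{bn} showed that the threshold for all species to survive is $\alpha\sim(2\log n)^{1/2}$. Theorem \ref{th:poisson} shows that the first return occurs at $\alpha\sim(2\log n)^{1/4}$ and has Gumbel fluctuations. By then $n^{1-o(1)}$ species have vanished.

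\paragraph*{Switching between several strengths.}
Theorem \ref{th:product} explains both thresholds. For $j$ large and geometrically separated values of $\alpha$, the existence of a species that is alternately absent and present is decided by comparing their product with $\sqrt{2\log n}$. The case $j=1$ recovers \cite{bn}. Theorem \ref{th:step} treats a step down to a fixed value of $\alpha$, where the threshold involves a Hill number. Theorem \ref{th:flicker} shows that the separation cannot be dropped: species with any prescribed number of returns already appear at $\alpha\sim(2\log n)^{1/4}$.

\subsection*{Notations}
We set $G=A/\sqrt n$, $s=1/\alpha$ and $\bar s=1/\amin$. A prime denotes differentiation in $s$ unless another variable is clear. The variable $Z$ is standard Gaussian with density $\varphi$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $(N)_r=N(N-1)\cdots(N-r+1)$. Constants $c,C>0$ do not depend on $n$ or $s$. Finally, $U\prec a_n$ means that for all $\varepsilon,L>0$ we have $\PP(|U|>n^\varepsilon a_n)\le n^{-L}$ for large $n$, uniformly in the species and in the values of $s$ involved.

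\section{The equilibrium path and its Gaussian limit}

\paragraph*{A primer on the complementarity problem.}
Fix $\beta\in(\sqrt2,\amin)$ and let $\kappa=1-\beta\bar s>0$. In each dimension, consider the closed convex set of matrices
$$
{\mathcal C}=\{H:\ \|H\|\le3,\ \lambda_{\max}(H+H^T)\le2\beta\}.
$$
These conditions pass to principal submatrices. Since $\|G\|\to2$ and $\lambda_{\max}(G+G^T)\to2\sqrt2$, Gaussian concentration gives $\PP(G\notin{\mathcal C})\le Ce^{-cn}$.

\begin{lem}\label{lem:lcp}
For $H\in{\mathcal C}$, $s\in[0,\bar s]$ and $\bs r\in\mathbb R^n$, the equation
\begin{equation}\label{eq:lcp}
\bs x=(\bs r+sH\bs x)_+
\end{equation}
has a unique solution, which is $\kappa^{-1}$-Lipschitz in $\bs r$. For $\bs r=\bs 1$, the vector $\bs x/\sqrt n$ has norm in $[1/4,1/\kappa]$ and is $\kappa^{-2}$-Lipschitz in $sH$. It is a piecewise rational function of $s$, with finitely many pieces.
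\end{lem}

\begin{proof}
Let $M=I-sH$ and $\bs w=M\bs x-\bs r$. Equation \eqref{eq:lcp} is the linear complementarity problem $\bs x\ge0$, $\bs w\ge0$, $\bs x^T\bs w=0$. Since $\bs z^TM\bs z\ge\kappa\|\bs z\|^2$, the principal minors of $M$ are positive, so the problem has a unique solution \cite{cps}. Two solutions satisfy $(\bs x-\tilde{\bs x})^T(\bs w-\tilde{\bs w})\le0$, whence $\kappa\|\bs x-\tilde{\bs x}\|\le\|\bs r-\tilde{\bs r}\|$. Taking $\tilde{\bs r}=0$ gives the upper bound on the norm. The lower bound follows from $M\bs x\ge\bs 1$ and $\|M\|\le4$. Replacing $sH$ by $\tilde s\tilde H$ amounts to adding $(\tilde s\tilde H-sH)\tilde{\bs x}$ to $\bs r$. Finally, for a given support the solution is rational in $s$, and that support occurs exactly when finitely many rational functions have prescribed signs.
\end{proof}

\paragraph*{The invasion rate.}
Let $\Pi$ be the projection onto ${\mathcal C}$ for the Frobenius norm. For $K\subset[n]$ of fixed size, let $G^K$ be $G$ without the rows and columns in $K$. Let $\bs x^K(s)$ solve \eqref{eq:lcp} with $H=\Pi(G^K)$ and $\bs r=\bs 1$, completed by zeros on $K$, and write $\bs x=\bs x^\emptyset$. The projection makes Lemma \ref{lem:lcp} available for every $G$, and has no effect when $G\in{\mathcal C}$. Define
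$$
\eta_k(s)=1+s\sum_{\ell\ne k}G_{k\ell}\,x_\ell^{\{k\}}(s).
$$
This is the growth rate of species $k$ when it is introduced, at low abundance, into the equilibrium of the others. Given $G^{\{k\}}$, it is a Gaussian process.

\begin{lem}\label{lem:invasion}
W.h.p., $\Sur(\alpha)=\{k:\ \eta_k(1/\alpha)>0\}$ for all $\alpha\ge\amin$.
\end{lem}

\begin{proof}
Assume that $G\in{\mathcal C}$ and that $2I-B-B^T$ is positive definite. With $\bar x=\frac1n\sum_kx_k$, complementarity gives $0<\bs x^T(I-B)\bs x=n\bar x(1-\mu\bar x)$. Substitution then shows that $\bs x^*=\bs x/(1-\mu\bar x)$, so $\Sur$ is the support of $\bs x$. If $\eta_k\le0$, then $\bs x^{\{k\}}$ solves the full problem, so $x_k=0$. If $x_k=0$, then $\bs x$ solves the reduced problem, so $\bs x=\bs x^{\{k\}}$ and $\eta_k=1+s(G\bs x)_k\le0$.
\end{proof}

In particular the surviving sets do not depend on $\mu$, in agreement with the simulations of \cite{cmn}.

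\paragraph*{Rice's formula.}
For a Gaussian process $\eta$ with $C^1$ paths and nondegenerate marginals on an interval, the zeros are a.s.\ simple, and the mean number of upcrossings of $0$ is $\int p_{\eta(s)}(0)\,\E[\eta'(s)_+\mid\eta(s)=0]\,ds$ \cite[Chapters 1 and 3]{aw}. Suppose that $\eta$ has mean $1$ and covariance $st\langle u(s),u(t)\rangle$, for a $C^1$ path $u$ in a Hilbert space. Set
$$
d=\frac1{s\|u\|},\qquad \omega=\Big\|\Big(\frac u{\|u\|}\Big)'\Big\|.
$$
Then $d\cdot\eta=d+W$, where $W(s)$ is standard Gaussian and independent of $W'(s)\sim{\mathcal N}(0,\omega^2)$. The density of upcrossings is therefore
\begin{equation}\label{eq:rice}
\varphi(d)\,\E(d'+\omega Z)_+ .
\end{equation}
It depends only on $s$ and on the Gram matrix of $(u(s),u'(s))$.

This applies to $\eta_k$, given $G^{\{k\}}$, on each rational piece of $u=\bs x^{\{k\}}/\sqrt n$. Almost surely $\eta_k$ does not vanish at the ends of the pieces. Let $\tilde R_n(\alpha)$ be the total number of upcrossings of $\eta_1,\dots,\eta_n$ in $(0,1/\alpha)$. By Lemma \ref{lem:invasion}, w.h.p.\ $R_n(\alpha)=\tilde R_n(\alpha)$ for all $\alpha\ge\amin$.

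\paragraph*{The limit process.}
Let $L^2$ be the space of square integrable functions of a sequence of i.i.d.\ standard Gaussians, and let ${\mathcal H}$ be the closed linear span of this sequence. Fix a linear isometry $\Gamma:L^2\to{\mathcal H}$; it plays the role of $G$. For $s\le\bar s<1$, the contraction principle gives a unique solution of
\begin{equation}\label{eq:Y}
Y(s)=1+s\,\Gamma X(s),\qquad X(s)=Y(s)_+ .
\end{equation}
Thus $Y$ is a Gaussian process with mean $1$ and covariance $st\,\E X(s)X(t)$. This is the cavity equation of \cite{bunin}, written for all strengths at once. The variables $Z_m=\Gamma^m1$, $m\ge1$, are i.i.d.\ standard Gaussians, because $\E Z_mZ_l=\E Z_{m-l}=0$ for $m>l$.

Put $w_0(u)=\PP(u+Z>0)$ and $w_i(u)=\E(u+Z)_+^i$ for $i=1,2$. Then $w_2=w_0+uw_1$ and $w_2'=2w_1$. Define $\delta=\delta(\alpha)>0$ by $w_2(\delta)=\alpha^2$, and let
\begin{equation}\label{eq:Lambda}
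v=\sqrt{\frac{w_0w_2-w_1^2}{w_2(w_2-w_0)}},\qquad
\Lambda(\alpha)=\int_{\delta(\alpha)}^\infty\varphi(u)\,\E\big(v(u)Z-1\big)_+\,du .
\end{equation}
By the Cauchy--Schwarz inequality, $v>0$ on $(0,\infty)$, so $\Lambda>0$.

\begin{prop}\label{prop:limit}
The following holds uniformly on $[0,\bar s]$.
\begin{enumerate}
\item[(a)] $1\le\E X(s)\le\|X(s)\|_2\le C$. For $s>0$, $Y(s)\sim{\mathcal N}(1,\delta^{-2})$ with $\delta=\delta(1/s)$.
\item[(b)] $X$ and $Y$ have $1/8$-H\"older derivatives in $L^2$, and
$$\|X(s+h)-X(s)-hX'(s)\|_2\le C|h|^{9/8}.$$
The process $Y$ has a version with $C^1$ paths.
\item[(c)] $\|Y(s)-f(s)\|_2\le Ce^{-c/s^2}$, where $f(s)=1+\sum_{m\ge1}Z_ms^m$.
\item[(d)] The mean number of upcrossings of $Y$ in $(0,1/\alpha)$ is $\Lambda(\alpha)$. The function $\omega$ associated with $u=X$ is bounded away from zero.
\end{enumerate}
\end{prop}

\begin{theo}\label{th:gauss}
(i) Fix $r,j\ge1$. Uniformly in $s_1,\dots,s_j\in[0,\bar s]$, the vectors $\bs\eta_k=(\eta_k(s_i))_{i\le j}$, $k\le r$, can be coupled with independent copies $\bs Y_k$ of $\bs Y=(Y(s_i))_{i\le j}$ so that $\|\bs\eta_k-\bs Y_k\|\prec n^{-1/4}$.

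(ii) Uniformly in $\alpha\ge\amin$, $\ \E\tilde R_n(\alpha)=(1+o(1))\,n\Lambda(\alpha)+o(1)$.
\end{theo}

These two results are proved in Appendices \ref{app:limit} and \ref{app:gauss}. We mostly use (i) in the following form. For a Borel set $E\subset\mathbb R^j$, let $N(E)=|\{k:\bs\eta_k\in E\}|$. Let $\pi^+$ (resp.\ $\pi^-$) be the probability that the ball of centre $\bs Y$ and radius $n^{-1/5}$ meets $E$ (resp.\ lies in $E$). By exchangeability, for fixed $r,L$ and large $n$,
\begin{equation}\label{eq:moments}
(\pi^-)^r-n^{-L}\ \le\ \frac{\E(N(E))_r}{(n)_r}\ \le\ (\pi^+)^r+n^{-L}.
\end{equation}

\section{The number of returns and the first return}

\subsection{Proportion of returns}

\begin{theo}\label{th:lln}
Fix $\alpha\ge\amin$. Then $R_n(\alpha)/n\to\Lambda(\alpha)$ in probability. The number of extinctions in $(\alpha,\infty)$, divided by $n$, converges in probability to $1-w_0(\delta(\alpha))+\Lambda(\alpha)$.
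\end{theo}

\begin{rem}
In terms of the proportion $p^*$, the mean $m^*$ and the second moment $(\sigma^*)^2$ of the survivors used in \cite{cmn},
$$
v(\delta)^2=\frac{p^*}{\alpha^2-p^*}\Big(1-\frac{(m^*)^2}{(\sigma^*)^2}\Big).
$$
Returns are thus favoured by uneven abundances and by proximity to May's bound $p^*=\alpha^2$.
\end{rem}

\subsection{Distribution of the first return}

A computation given in Appendix \ref{app:Lambda} yields
\begin{equation}\label{eq:tail}
\Lambda(\alpha)\sim\frac{\sqrt e}{4\pi}\,\alpha^{-9}e^{-\alpha^4/2},\qquad\alpha\to\infty.
\end{equation}
Let $\alpha_n^{(m)}$ be the largest value of $\alpha$ at which some species makes its $m$-th return, or $\amin$ if there is none. The surviving sets are nested down to $\alpha_n^{(1)}$.

\begin{theo}\label{th:poisson}
If $n\Lambda(\alpha_n)\to\lambda\in(0,\infty)$, then $R_n(\alpha_n)$ converges in distribution to a Poisson variable of mean $\lambda$. Consequently, for every $x\in\mathbb R$,
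$$
\PP\Big(\tfrac12\big(\alpha_n^{(1)}\big)^4\le\log n-\tfrac94\log(2\log n)+\log\tfrac{\sqrt e}{4\pi}+x\Big)\xrightarrow[n\to\infty]{}\exp(-e^{-x}).
$$
\end{theo}

\subsection{Proofs}

Both proofs count the returns that are visible on a finite grid. Theorem \ref{th:gauss}(ii) then shows that the other returns are negligible.

\begin{proof}[Proof of Theorem \ref{th:lln}]
Let $t_i=i2^{-m}/\alpha$ for $0\le i\le2^m$, and let $N_m$ be the number of pairs $(k,i)$ with $\eta_k(t_i)<0<\eta_k(t_{i+1})$. Then $N_m\le\tilde R_n(\alpha)$. By Theorem \ref{th:gauss}(i) with $r=1,2$, the ratio $N_m/n$ converges in $L^2$ to
$$\Lambda_m=\sum_i\PP\big(Y(t_i)<0<Y(t_{i+1})\big)\le\Lambda(\alpha).$$
With Theorem \ref{th:gauss}(ii), this gives $\limsup_n\E|\tilde R_n(\alpha)/n-\Lambda(\alpha)|\le2(\Lambda(\alpha)-\Lambda_m)$. The zeros of $Y$ are simple, so $\Lambda_m\to\Lambda(\alpha)$ by Fatou's lemma. Finally, extinctions outnumber returns by $n-|\Sur(\alpha)|$, and $|\Sur(\alpha)|/n\to w_0(\delta)$ by Theorem \ref{th:gauss}(i).
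\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poisson}]
Write $\alpha=\alpha_n$ and $s=1/\alpha$. By \eqref{eq:tail}, $\alpha^4\sim2\log n$. Fix a nonempty finite set $T\subset(0,\infty)$, and let ${\mathcal E}_q$ be the set of functions $y$ such that
$$
y(s)>qs^9\qquad\text{and}\qquad\min_{t\in T}y(s-ts^5)<-qs^9 .
$$
The number $N_T$ of species with $\eta_k\in{\mathcal E}_1$ is at most $\tilde R_n(\alpha)$. In \eqref{eq:moments} we have, for large $n$,
$$
\pi^+\le\PP(Y\in{\mathcal E}_0)\le\Lambda(\alpha),\qquad
\pi^-\ge\PP(Y\in{\mathcal E}_2)\ge\PP(f\in{\mathcal E}_3)-n^{-2}.
$$
The last inequality follows from Proposition \ref{prop:limit}(c), since $Y-f$ is centred Gaussian. We claim that
\begin{equation}\label{eq:claim}
\liminf_n\frac{\PP(f\in{\mathcal E}_3)}{\Lambda(\alpha)}\ \ge\ J(T):=2\int_0^\infty e^{-b}\max_{t\in T}(bt-t^2)_+\,db .
\end{equation}

To prove it, we shift $f$ to a function with a double zero at $s$:
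$$
F(z)=\frac{(z-s)^2}{s^2(1-sz)^2}=1+\sum_{m\ge1}F_mz^m,\quad
F_m=s^{m-4}\big(m(1-s^2)^2-1+s^4\big).
$$
Since $|F|=\alpha^2$ on the unit circle, $\sum_{m\ge1}F_m^2=\alpha^4-1$. Let $g=f-1$, $a=s^{-8}g(s)$ and $b=s^{-3}g'(s)$. Then $\sum F_mZ_m=(1-s^2)^2b-(1-s^4)s^4a$, and the Cameron--Martin formula reads
\begin{equation}\label{eq:CM}
\PP(f\in{\mathcal E}_3)=e^{-(\alpha^4-1)/2}\,\E\Big[e^{-(1-s^2)^2b+(1-s^4)s^4a}\,\bs 1_{\{F+g\in{\mathcal E}_3\}}\Big].
\end{equation}
The covariance of $g$ is $zz'/(1-zz')$. Hence the covariance matrix of $(g(s),g'(s))$ has diagonal entries equivalent to $s^2$ and $1$, off-diagonal entry equivalent to $s$, and determinant $s^4/(1-s^2)^4$. For fixed $(a,b)$, the quadratic form of its inverse at $(s^8a,s^3b)$ is $O(s^4)$. The density of $(a,b)$ is therefore pointwise equivalent to $s^9/(2\pi)$.

The Taylor remainder $g(s-ts^5)-g(s)+ts^5g'(s)$ has standard deviation $O(s^{10})$. By the bound on the quadratic form, its conditional mean and standard deviation given a fixed value of $(a,b)$ are also $O(s^{10})$. Under this conditioning,
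$$
s^{-8}(F+g)(s-ts^5)\longrightarrow a-bt+t^2\quad\text{in probability},\qquad t\in T\cup\{0\}.
$$
The conditional probability of $\{F+g\in{\mathcal E}_3\}$ thus tends to $1$ whenever $0<a<\max_T(bt-t^2)$. Fatou's lemma in \eqref{eq:CM}, together with \eqref{eq:tail}, gives \eqref{eq:claim}.

By \eqref{eq:moments}, every limit point of $\E(N_T)_r$ lies between $(J(T)\lambda)^r$ and $\lambda^r$. As $T$ increases to a dense subset of $(0,\infty)$, $J(T)$ increases to $2\int_0^\infty e^{-b}\,b^2/4\,db=1$. A diagonal argument provides sets $T_n$ with $\E(N_{T_n})_r\to\lambda^r$ for every $r$, so $N_{T_n}$ is asymptotically Poisson. The nonnegative integer $\tilde R_n(\alpha)-N_{T_n}$ has mean tending to $0$ by Theorem \ref{th:gauss}(ii). This proves the first statement. The second follows from \eqref{eq:tail}, since $\alpha_n^{(1)}\le\alpha$ exactly when $R_n(\alpha)=0$.
\end{proof}

\section{Switching between equilibria: a product rule}

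\paragraph*{The model and intuition.}
Fix $j\ge1$ and consider levels $\alpha_1>\dots>\alpha_j\ge\amin$, which may depend on $n$. A species \emph{alternates} if it is absent from $\Sur(\alpha_i)$ for odd $i$ and present for even $i$. Let $N_n$ be the number of such species. For $j=2$, this is the number $|\Sur(\alpha_2)\setminus\Sur(\alpha_1)|$ of species restored by the sudden change considered in \cite{cmn}.

For large $\alpha$, the invasion rate of a species resembles $1+Z_1s+Z_2s^2+\cdots$. A polynomial of degree $j$ with constant term $1$ and roots $1/\alpha_i$ has leading coefficient $\pm\alpha_1\cdots\alpha_j$, while the largest of $n$ copies of $Z_j$ is about $\sqrt{2\log n}$. This suggests the following result.

\begin{theo}\label{th:product}
Assume that $\alpha_j\to\infty$, that $\alpha_i\ge\gamma\alpha_{i+1}$ for all $i<j$ and a fixed $\gamma>1$, and that
$$
\frac{(\alpha_1\cdots\alpha_j)^2}{2\log n}\longrightarrow\theta\in[0,\infty].
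$$
If $\theta>1$, then $N_n=0$ w.h.p. If $\theta<1$, then $\log N_n/\log n\to1-\theta$ in probability.
\end{theo}

When the last level is fixed, the threshold involves $H_2(\alpha)=w_1(\delta)^2/w_2(\delta)\in(0,1)$. By \eqref{eq:overlap} below, $H_2$ is the limit of the Hill number of order two, $(\sum x_k^*)^2/\sum(x_k^*)^2$, divided by $n$.

\begin{theo}\label{th:step}
Let $j=2$ and fix $\alpha_2\ge\amin$. If $\alpha_1>\alpha_2$ is fixed, then $N_n/n$ converges in probability to $\PP(Y(1/\alpha_1)<0<Y(1/\alpha_2))>0$. If $\alpha_1\to\infty$ and
$$
\frac{\alpha_1^2}{2(1-H_2(\alpha_2))\log n}\longrightarrow\theta\in[0,\infty],
$$
then the conclusions of Theorem \ref{th:product} hold.
\end{theo}

The two theorems match, since $1-H_2(\alpha)\sim\alpha^{-2}$ as $\alpha\to\infty$.

\paragraph*{The cost of alternating.}
Let $s_i=1/\alpha_i$, let $\Sigma$ be the covariance matrix of $\bs Y=(Y(s_i))_{i\le j}$, and set
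$$
{\mathcal O}=\{\bs z\in\mathbb R^j:\ (-1)^iz_i\ge0\ \text{for all }i\},\qquad
{\mathcal I}=\min_{\bs z\in{\mathcal O}}\|\Sigma^{-1/2}(\bs z-\bs 1)\|^2 .
$$

\begin{lem}\label{lem:count}
Assume that $\lambda_{\min}(\Sigma)\ge n^{-o(1)}$. If $\liminf{\mathcal I}/(2\log n)>1$, then $N_n=0$ w.h.p. If $\limsup{\mathcal I}/(2\log n)<1$, then $N_n=n^{1+o(1)}e^{-{\mathcal I}/2}$ w.h.p.
\end{lem}

\begin{proof}
We use the coordinates $\Sigma^{-1/2}(\bs z-\bs 1)$. In these coordinates $\bs Y$ is standard Gaussian, and a displacement of $n^{-1/5}$ in $\bs z$ has length at most $n^{-1/6}$. The image of ${\mathcal O}$ is convex, so it lies in a half-space at distance $\sqrt{\mathcal I}$ from the origin. By \eqref{eq:moments},
$$\E N({\mathcal O})\le n\exp\big(-\tfrac12(\sqrt{\mathcal I}-1)_+^2\big)+n^{-1}.$$
Markov's inequality and Lemma \ref{lem:invasion} give both upper bounds.

For the lower bound, let $\bs z^*$ be the minimizer and $t=\sqrt{\lambda_{\min}(\Sigma)/j}$. The open ball of centre $(z_i^*+(-1)^it)_i$ and radius $t$ lies in the interior of ${\mathcal O}$. Its image contains a ball of radius $t/\sqrt{\lambda_{\max}(\Sigma)}\in[n^{-o(1)},1]$, whose centre has norm at most $\sqrt{\mathcal I}+1$. This ball has Gaussian measure $\pi\ge n^{-o(1)}e^{-{\mathcal I}/2}$, so $n\pi\to\infty$. Near the ball the density varies by a factor $e^{O(\sqrt{\log n})}$, and changing the radius by $n^{-1/6}$ changes the volume by a fraction $n^{-1/6+o(1)}$. Hence $\pi^\pm\sim\pi$. By \eqref{eq:moments} with $r=1,2$ and Chebyshev's inequality, the ball contains $(1+o(1))n\pi$ species w.h.p.
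\end{proof}

In the next two proofs we may assume that $\alpha_1\le\log n$. Indeed, along a subsequence where this fails, $\theta=\infty$ and $n\PP(\eta_1(s_1)\le0)\le ne^{-c\log^2n}\to0$.

\begin{proof}[Proof of Theorem \ref{th:product}]
Put $s_0=0$, so that $Y(s_0)=1$, and consider the divided differences
$$
D_m=\sum_{i=0}^m\frac{Y(s_i)}{\prod_{0\le l\le m,\,l\ne i}(s_i-s_l)},\qquad1\le m\le j.
$$
The corresponding divided difference of $f$ is $Z_m+O(s_m)$ in $L^2$. Since $|s_i-s_l|\ge(1-1/\gamma)s_i$, Proposition \ref{prop:limit}(c) bounds the contribution of $Y-f$ by $C\sum_{i\ge1}s_i^{-j}e^{-c/s_i^2}=o(1)$. The covariance matrix of $(D_m)$ therefore tends to the identity.

Write $(D_m)=L(\bs Y-\bs 1)$, where $L$ is triangular with entries $O(\alpha_1^j)$. We obtain $\lambda_{\min}(\Sigma)\ge c\alpha_1^{-2j}$ and
$${\mathcal I}\sim\min_{\bs z\in{\mathcal O}}\|L(\bs z-\bs 1)\|^2 .$$
For $\bs z\in{\mathcal O}$ and $z_0=1$, all the terms in the $j$-th divided difference of $(z_0,\dots,z_j)$ have the same sign. The term $i=0$ has modulus $\alpha_1\cdots\alpha_j$, so the minimum is at least $(\alpha_1\cdots\alpha_j)^2$. The choice $\bs z=0$ gives the value $\sum_m(\alpha_1\cdots\alpha_m)^2\sim(\alpha_1\cdots\alpha_j)^2$. Lemma \ref{lem:count} concludes the proof.
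\end{proof}

\begin{proof}[Proof of Theorem \ref{th:step}]
For fixed levels, the convergence follows from Theorem \ref{th:gauss}(i). The variables $X(s_1)$ and $X(s_2)$ vanish with different probabilities, so they are not proportional. Hence $\Sigma$ is invertible and the limit is positive.

If $\alpha_1\to\infty$, then $U=\alpha_1(Y(s_1)-1)=\Gamma X(s_1)$ tends to $Z_1$ in $L^2$. The variable $W=\delta(\alpha_2)(Y(s_2)-1)$ is standard Gaussian, and $\E Z_1W=\E X(s_2)/\|X(s_2)\|_2=\sqrt{H_2}$. Thus $\lambda_{\min}(\Sigma)\ge c\alpha_1^{-2}$. The set ${\mathcal O}$ is given by $U\le-\alpha_1$ and $W\ge-\delta(\alpha_2)$, so
$$
\frac{\mathcal I}{\alpha_1^2}\longrightarrow\min_{u\le-1,\ w\ge0}\frac{u^2-2\sqrt{H_2}\,uw+w^2}{1-H_2}=\frac1{1-H_2},
$$
and Lemma \ref{lem:count} applies.
\end{proof}

\paragraph*{Repeated returns.}
The product rule might suggest that $m$ returns of one species require $\alpha$ to be of order $(2\log n)^{1/(4m)}$. They occur much earlier. The extinctions of the other species make $Y$ slightly rough, and this roughness can split a double zero into many simple ones.

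\begin{theo}\label{th:flicker}
For every fixed $m\ge1$, $\ \alpha_n^{(m)}/(2\log n)^{1/4}\to1$ in probability.
\end{theo}

\begin{proof}
The upper bound follows from Theorem \ref{th:poisson}. For the lower bound, fix $\theta\in(0,1)$ and let $\alpha=1/s=(2\theta\log n)^{1/4}$, $j=2m$, $u=e^{-4\alpha^2}$ and $s_i=s-(j-i)u$. An alternating species returns at least $m$ times above $\alpha$. By Lemma \ref{lem:count}, it suffices to prove that, for large $n$,
\begin{equation}\label{eq:two}
\lambda_{\min}(\Sigma)\ge e^{-3\alpha^2}u^3=n^{-o(1)}\qquad\text{and}\qquad{\mathcal I}\le(1+o(1))\alpha^4 .
\end{equation}
By \eqref{eq:Y} and Gaussian integration by parts, with $\delta=\delta(1/t)$,
$$
b_1(t):=\E Z_1Y(t)=t\,\E X(t)=t\,\frac{w_1(\delta)}\delta,\qquad
b_2(t):=\E Z_2Y(t)=t\,w_0(\delta)\,b_1(t).
$$
Since $w_1(\delta)=\delta+w_1(-\delta)$ and $w_0(\delta)=1-w_0(-\delta)$, the differences $b_1-t$ and $b_2-t^2$ are $O(e^{-c/t^2})$, as are their first two derivatives.

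Write $Y(t)=b_1(t)(Z_1-V(t))$, where
$$V(t)=-\frac1{b_1(t)}-\Gamma\Big(\frac{X(t)}{\E X(t)}-1\Big).$$
The process $V$ is independent of $Z_1=\Gamma1$, and its random part is bounded and Lipschitz in $L^2$. Thus $V(s_i)/\alpha\to-1$ and $(V(s_{i+1})-V(s_i))/(\alpha^2u)\to1$ in probability. With probability at least $1/2$, the points $V(s_i)$ therefore lie in $[-2\alpha,0]$ and are at least $u$ apart. For $\bs a\in\mathbb R^j$,
$$
\bs a^T\Sigma\bs a=\E\,\psi(Z_1)^2,\qquad\psi(z)=\sum_ia_is_ib_1(s_i)\,(z-V(s_i))_+ .
$$
A continuous function that is affine on $[z-u,z]$ and on $[z,z+u]$, with a change of slope $J$, has squared integral at least $cJ^2u^3$ there, as one sees by scaling to $u=1$. Applying this at $V(s_i)$ for the largest $|a_i|$ gives $\lambda_{\min}(\Sigma)\ge c\,\alpha^{-4}\varphi(2\alpha+1)u^3$. This implies the first bound in \eqref{eq:two}.

Now choose $c_1,c_2$ so that $1+c_1b_1+c_2b_2$ has a double zero at $s$. Then $c_1\sim-2\alpha$ and $c_2\sim\alpha^2$. With $\zeta=c_1Z_1+c_2Z_2$, the numbers $z_i=1+\E\zeta Y(s_i)$ are $O(\alpha^2u^2)$. Bessel's inequality gives $\|\Sigma^{-1/2}(\bs z-\bs 1)\|\le\|\zeta\|_2$. Since $0\in{\mathcal O}$,
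$$
\sqrt{\mathcal I}\le\|\Sigma^{-1/2}\bs 1\|\le\|\zeta\|_2+C\alpha^2u^{1/2}e^{3\alpha^2/2}=(1+o(1))\alpha^2.\qedhere
$$
\end{proof}

\section{Discussion}

As the interactions grow, the community passes through three regimes. All species coexist above $(2\log n)^{1/2}$. Between this value and $(2\log n)^{1/4}$ species are only lost, so one may delete each of them permanently as it vanishes. Below the second threshold, such deletion can lead to a community that one of the deleted species is able to invade.

The tools have several antecedents. The Gaussian behaviour of the linear system behind the series $f$ goes back to Geman and Hwang \cite{gh}, and the expansion in $1/\alpha$ is the starting point of \cite{bn}. Appendix \ref{app:gauss} is a quantitative form of the cavity method; leave-one-out estimates of this kind were obtained for message passing iterates by Bao, Han and Xu \cite{bhx}. Sharma \cite[Appendix J]{sharma} combined the removal of one column with Rice's formula to bound the expected length of a Lasso path. Here the count has to be asymptotically exact even when its mean is of order one.

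Several questions remain open. Returns are rare in the range treated here: a rough evaluation of \eqref{eq:Lambda} gives $\Lambda(\sqrt2)\approx5\cdot10^{-5}$, so they are easily missed in simulations. The formula makes sense down to the stability threshold $\alpha=1/\sqrt2$ predicted in \cite{bunin,galla}, where $v$ diverges. We expect Theorem \ref{th:lln} to extend that far, but our proof uses Lemma \ref{lem:lcp} and needs $\alpha>\sqrt2$. We have not treated non-Gaussian or correlated entries. Finally, our results concern equilibria only. A returning species has to grow back from a very low abundance, and its effect on the transients simulated in \cite{cmn} deserves a separate study.

\appendix

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}

We shall use the fact that a Gaussian variable $U$ of mean $1$ satisfies, whatever its variance,
\begin{equation}\label{eq:small}
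\PP(|U|\le u)\le Cu .
\end{equation}
Indeed, its density on $[-1/2,1/2]$ is bounded by an absolute constant.

\paragraph*{(a)} We have $\E X\ge\E Y=1$ and $\|X\|_2\le\|Y\|_2\le(1-\bar s)^{-1}$. The standard deviation of $Y$ is $1/d=s\|X\|_2$, so $w_2(d)=d^2\|X\|_2^2=s^{-2}$ and $d=\delta$.

\paragraph*{(b)} By the contraction principle, define $Y'\in{\mathcal H}$ and $X'$ through
$$Y'=\Gamma X+s\Gamma X',\qquad X'=\bs 1_{\{Y>0\}}Y'.$$
Both are bounded in $L^2$. Let $\tilde Y=Y+hY'$ and $e=\tilde Y_+-X-hX'$. Then $|e|\le|hY'|\bs 1_{\{|Y|\le|hY'|\}}$. By \eqref{eq:small} and Chebyshev's inequality,
$$\PP(|Y|\le|hY'|)\le\PP(|Y|\le|h|^{1/2})+\PP(|Y'|\ge|h|^{-1/2})\le C|h|^{1/2}.$$
As $Y'$ is Gaussian, H\"older's inequality gives $\|e\|_2\le C|h|^{9/8}$. Moreover,
$$
1+(s+h)\Gamma\tilde Y_+=\tilde Y+h^2\Gamma X'+(s+h)\Gamma e .
$$
Thus $\tilde Y$ is an approximate fixed point of the contraction at $s+h$, and $\|Y(s+h)-\tilde Y\|_2\le C|h|^{9/8}$. Taking positive parts gives the bound for $X$. Exchanging $s$ and $s+h$ shows that $X'$ and $Y'$ are $1/8$-H\"older. By Kolmogorov's criterion the Gaussian process $Y'$ has a continuous version, and integrating it gives a $C^1$ version of $Y$.

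\paragraph*{(c)} Since $f=1+s\Gamma f$, we have $Y-f=s\Gamma(Y-f+Y_-)$. Hence $\|Y-f\|_2\le C\|Y_-\|_2\le Ce^{-c/s^2}$, because $\delta\ge c/s$.

\paragraph*{(d)} Let $U=X/\|X\|_2$ and $W=\Gamma U$, so that $\alpha U=\delta X=(\delta+W)_+$. Differentiation in $s$ gives
$$\alpha'U+\alpha U'=\bs 1_{\{\delta+W>0\}}(\delta'+W').$$
Here $U'$ is orthogonal to $U$, so $W'=\Gamma U'$ is independent of $W$, with variance $\omega^2$. Taking norms, we get
$$
\alpha'^2+w_2\,\omega^2=w_0\,(\delta'^2+\omega^2).
$$
Since $\alpha\alpha'=w_1\delta'$, this yields $\omega=|\delta'|\,v(\delta)$. As $\delta'<0$, the density \eqref{eq:rice} equals $|\delta'|\varphi(\delta)\E(v(\delta)Z-1)_+$, whose integral over $(0,1/\alpha)$ is $\Lambda(\alpha)$. Finally, $\omega$ is continuous on $[0,\bar s]$, positive for $s>0$, and equal to $\|Z_1\|_2=1$ at $s=0$.\qed

\section{Proof of Theorem \ref{th:gauss}}\label{app:gauss}

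The event $\{G\notin{\mathcal C}\}$ can be ignored in estimates involving $\prec$. Let $\bs y=\bs 1+s\Pi(G)\bs x$, so that $\bs x=\bs y_+$. By Lemma \ref{lem:lcp}, $\bs x$ and $\bs y$ are $C$-Lipschitz functions of $A$ for the Frobenius norm.

\subsection{Removing a few species}
For $k\in K$, let $\eta_k^K=1+s(G\bs x^K)_k$. Given $G^K$, this variable is Gaussian with bounded variance, so $\eta_k^K\prec1$. The vector $\bs x^K$ solves the full problem \eqref{eq:lcp} with $r_k=1-\eta_k^K$ on $K$ and $r_k=1$ elsewhere. Hence
\begin{equation}\label{eq:remove}
\|\bs x-\bs x^K\|\prec1\qquad\text{and}\qquad\eta_k-\eta_k^K\prec n^{-1/2}.
\end{equation}
The first bound comes from Lemma \ref{lem:lcp}. The second follows from it, because $\bs x^{\{k\}}-\bs x^K$ is independent of row $k$.

We also need
\begin{equation}\label{eq:yeta}
y_k-\eta_k\prec n^{-1/2}.
\end{equation}
For $\tau\ge0$, let $\bs z(\tau)$ solve \eqref{eq:lcp} with $H=\Pi(G^{\{k\}})$ and $r_\ell=1+s\tau G_{\ell k}$. This family is independent of row $k$. When $G\in{\mathcal C}$, it is $C$-Lipschitz in $\tau$, and $\bs z(0)$ and $\bs z(x_k)$ are the restrictions of $\bs x^{\{k\}}$ and $\bs x$ to $[n]\setminus\{k\}$. A union bound over the multiples of $1/n$ gives
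$$
\sup_{0\le\tau\le n}\frac1{1+\tau}\Big|\sum_{\ell\ne k}G_{k\ell}\big(z_\ell(\tau)-z_\ell(0)\big)\Big|\prec n^{-1/2}.
$$
Since $x_k\le\|\bs x-\bs x^{\{k\}}\|\prec1$ and $G_{kk}\prec n^{-1/2}$, this proves \eqref{eq:yeta}.

\subsection{Overlaps and proof of (i)}
Let $Q(s,t)=\E X(s)X(t)$. We show that
\begin{equation}\label{eq:overlap}
\tfrac1n\langle\bs x^K(s),\bs x^K(t)\rangle-Q(s,t)\prec n^{-1/2}.
\end{equation}
For $K=\emptyset$, the overlap is $Cn^{-1/2}$-Lipschitz in $A$, and its mean is $\bar Q(s,t)=\E x_1(s)x_1(t)$. Gaussian concentration and \eqref{eq:remove} thus give \eqref{eq:overlap} with $\bar Q$ in place of $Q$.

Let $\Psi(q_1,q_2,q)=\E(1+sU_1)_+(1+tU_2)_+$, where $(U_1,U_2)$ is centred Gaussian with variances $q_1,q_2$ and covariance $q$. Gaussian integration by parts gives $0\le\partial_q\Psi\le st\le1/2$. At fixed correlation, $\Psi$ is locally Lipschitz in $(\sqrt{q_1},\sqrt{q_2})$. Hence $\Psi$ is Lipschitz on the covariance matrices with diagonal in $[c,C]$. Using \eqref{eq:yeta} and conditioning on $G^{\{1\}}$, we obtain for every $\varepsilon>0$
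$$
\bar Q(s,t)=\Psi\big(\bar Q(s,s),\bar Q(t,t),\bar Q(s,t)\big)+O(n^{\varepsilon-1/2}).
$$
The exceptional events do not matter here, as all the variables have polynomially bounded moments. The kernel $Q$ satisfies the same equation without error.

For $s=t$, the map $q\mapsto\Psi(q,q,q)$ has derivative $s^2\PP(1+s\sqrt qZ>0)\le1/2$, so $\bar Q(s,s)-Q(s,s)=O(n^{\varepsilon-1/2})$. For general $s,t$, we replace the two variances by their limits at fixed correlation and use the bound on $\partial_q\Psi$. This gives $|\bar Q-Q|\le\frac12|\bar Q-Q|+O(n^{\varepsilon-1/2})$ at $(s,t)$, and \eqref{eq:overlap} follows.

Take $K=[r]$. Given $G^K$, the vectors $(\eta_k^K(s_i))_i$, $k\in K$, are i.i.d.\ Gaussian. We may write them as $\bs 1+\Sigma_n^{1/2}\bs g_k$, with i.i.d.\ standard Gaussian vectors $\bs g_k$ independent of $G^K$. Let $\Sigma$ be the covariance matrix of $\bs Y$ and set $\bs Y_k=\bs 1+\Sigma^{1/2}\bs g_k$. By \eqref{eq:overlap},
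$$\|\Sigma_n^{1/2}-\Sigma^{1/2}\|\le\|\Sigma_n-\Sigma\|^{1/2}\prec n^{-1/4}.$$
Together with \eqref{eq:remove}, this proves (i).

\subsection{The velocity of the path}
We next show that
\begin{equation}\label{eq:gram}
\big\|\tfrac1n\mathrm{Gram}(\bs x(s),\bs x'(s))-\mathrm{Gram}(X(s),X'(s))\big\|\prec n^{-1/40}.
\end{equation}
Fix $s$ and assume that $G\in{\mathcal C}$. If $y_k=0$, then $\eta_k=0$ by the proof of Lemma \ref{lem:invasion}. Almost surely, therefore, no $y_k$ vanishes, and $\bs x'=DG(\bs x+s\bs x')$ with $D=\mathrm{diag}(\bs 1_{\{y_k>0\}})$.

Choose $h=\pm n^{-1/5}$ with $s+h\in[0,\bar s]$, and let $\Delta$ denote the difference quotient between $s$ and $s+h$. Then $\Delta\bs y=G\bs x+(s+h)G\Delta\bs x$ and $\Delta\bs x=D\Delta\bs y+\bs e$, where $|e_k|\le|\Delta y_k|\bs 1_{\{|y_k|\le|h\Delta y_k|\}}$. Hence
$$
(I-sDG)(\Delta\bs x-\bs x')=\bs e+hDG\Delta\bs x .
$$
The matrix $I-sDG$ is block triangular, and its diagonal blocks are the identity and a principal submatrix of $I-sG$. Its inverse is therefore bounded. Also, $\|\Delta\bs x\|\le C\sqrt n$.

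The variable $\Delta\eta_k$ is conditionally Gaussian with bounded variance, so $\Delta y_k\prec1$ by \eqref{eq:yeta}. Let $u=n^{-1/6}$. The proportion of indices with $|y_k|\le u$ is at most $\frac1n\sum_k(2-|y_k|/u)_+$. This function of $A$ is $Cn^{-1/3}$-Lipschitz, and its mean is $O(u)$ by \eqref{eq:yeta} and \eqref{eq:small}. It follows that $\|\bs e\|^2/n\prec n^{-1/6}$, and so
$$\|\Delta\bs x-\bs x'\|/\sqrt n\prec n^{-1/12}.$$
By \eqref{eq:overlap}, the Gram matrices of $(\bs x,\Delta\bs x)/\sqrt n$ and $(X,\Delta X)$ differ by an amount $\prec n^{-1/2}h^{-2}=n^{-1/10}$. Finally $\|\Delta X-X'\|_2\le Cn^{-1/40}$ by Proposition \ref{prop:limit}(b). This proves \eqref{eq:gram}.

Outside an exponentially unlikely event, $\bs x^{\{1\}}(s)$ is the equilibrium of the model with $n-1$ species at the parameter $s\sqrt{1-1/n}$. Since $X$ and $X'$ are $1/8$-H\"older, \eqref{eq:gram} also holds for $\bs x^{\{1\}}$.

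\subsection{Proof of (ii)}
Let $\rho_n$ and $\rho$ be the densities \eqref{eq:rice} for $u=\bs x^{\{1\}}/\sqrt n$ and $u=X$. Then
$$\E\tilde R_n(\alpha)=n\int_0^{1/\alpha}\E\rho_n(s)\,ds .$$
In both cases $c\le\|u\|\le C$ and $\|u'\|\le C$. Thus $c/s\le d\le C/s$, $|d'|\le C/s^2$ and $\omega\le C$. Both densities are therefore at most $Cs^{-2}e^{-c/s^2}$. They are bounded, and they are $O(n^{-2})$ for $s\le1/\log n$.

Let $s\ge1/\log n$. By \eqref{eq:gram} and Proposition \ref{prop:limit}(d), the two triples $(d,d',\omega)$ are within $n^{-1/50}$ of each other with probability at least $1-n^{-2}$. The density \eqref{eq:rice} equals $\varphi(d)\,\omega\,w_1(d'/\omega)$, and $0\le(\log w_1)'(t)\le C(1+|t|)$. The gradient of its logarithm between the two triples is thus bounded by a power of $\log n$, so $\rho_n/\rho=1+o(1)$ on this event. We conclude that $\E\rho_n=(1+o(1))\rho+O(n^{-2})$ uniformly on $(0,\bar s]$. Integrating gives (ii).\qed

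\section{Details on Equation \eqref{eq:tail}}\label{app:Lambda}
As $u\to\infty$, the functions $w_0,w_1,w_2$ differ from $1$, $u$, $1+u^2$ by $O(e^{-u^2/2})$. Hence $v(u)^{-2}=u^2(1+u^2)+o(1)$. Since $\E(vZ-1)_+\sim v^3\varphi(1/v)$ as $v\to0$, the integrand in \eqref{eq:Lambda} is equivalent to $(2\pi)^{-1}u^{-6}e^{-u^2-u^4/2}$. Therefore
$$
\Lambda(\alpha)\sim\frac1{4\pi}\,\delta^{-9}e^{-\delta^2-\delta^4/2}.
$$
The relation $w_2(\delta)=\alpha^2$ gives $\delta\sim\alpha$ and $\delta^2+\delta^4/2=(\alpha^4-1)/2+o(1)$, which yields \eqref{eq:tail}.

\end{document}
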